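# A short proof of a corrected limit theorem for a semiparametric mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract**

San Cristobal-Gaudy and Gijbels estimate the shift and scale linking two unknown densities by minimising a weighted $L^2$ distance between kernel estimates. Their main theorem asserts that this estimator is asymptotically normal. We give a short proof of the theorem in corrected form. It applies to an identifiable interior parameter with nonsingular Hessian, smooth densities, a sufficiently regular symmetric kernel of compact support, and any data-driven bandwidth of order $n^{-1/5}$. Examples show that two corrections are unavoidable: the covariance matrix must be changed, and some tail condition on the weight must be added. Our tail condition is automatic if the weight or the density has compact support. For a constant weight it adds only a moment of order greater than $2/3$.

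*Keywords:* asymptotic normality, kernel density estimator, minimum distance, random bandwidth, shape invariance.

## 1 Introduction

The question studied here arises in the search for genes acting on a quantitative trait. Genetic markers sort most individuals into two groups, and one asks how the distribution of the trait differs between them. To avoid a Gaussian assumption, San Cristobal-Gaudy and Gijbels, cited below as SG, suppose only that the two densities agree up to shift and scale. They estimate these two parameters by matching kernel density estimates.

The main result of SG, their Theorem 2, is the asymptotic normality of this estimator. Its proof follows the treatment of regression curves by Härdle and Marron (1990). It passes through six lemmas on the gradient and Hessian of the criterion, and relies on the uniform approximation of integrated squared errors by Marron and Härdle (1986). We know of no other proof. Potgieter and Lombard (2012) study a different estimator for the same two-sample model.

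As printed, the theorem is false, for two reasons. The covariance matrix is wrong in general, and the assumptions admit weights for which the estimator is not even consistent. We prove the theorem with the correct covariance, under the tail condition (B5) below. The condition asks for a lower moment than the argument of SG tacitly uses. Our smoothness and bandwidth assumptions are weaker than theirs.

The proof never differentiates the empirical criterion. Near a given point, the noise in the kernel estimates is bounded by the local oscillation of the empirical measure, and so is its change under a shift or dilation. This bound does not involve the selected bandwidth. One expectation therefore gives all the uniformity needed for a quadratic expansion of the criterion.

The ingredients are classical. Integration by parts for kernel estimates goes back to Nadaraya (1965), and the use of local oscillations to Stute (1982). Smoothed empirical means are compared with ordinary ones by Yukich (1992) and van der Vaart (1994). The passage from a quadratic expansion to the minimiser is as in Pollard (1985). Einmahl and Mason (2005) give much sharper uniform-in-bandwidth results than the elementary one we prove in Section 3.

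Section 2 sets up the model. Consistency is proved in Section 3 and asymptotic normality in Section 4. Section 5 gives the counterexamples, and Section 6 contains some remarks. No result of SG is used.

## 2 Parametric comparison of two kernel density estimates

Let $(X_i,A_i)$, $i=1,\dots,n$, be independent copies of $(X,A)$, where $P(A=0)=\alpha_0>0$ and $P(A=1)=\alpha_k>0$. The conditional density of $X$ is $g_1$ when $A=0$ and $g_2$ when $A=1$. Observations with other labels are not used. The model is

$$g_1(x)=G(x,\theta_0),\qquad G(x,\theta)=|\theta_2|\,g_2(\theta_1+\theta_2x),$$

where $\theta_0=(\theta_{1,0},\theta_{2,0})\in\Theta\subseteq\{\theta\in\mathbb R^2:\theta_2\ne0\}$.

Let $n_0$ and $n_k$ be the two group sizes, let $K$ be a compactly supported probability density, and put $K_h(u)=h^{-1}K(u/h)$. Define

$$\hat g_1(x)=\frac1{n_0}\sum_{A_i=0}K_h(x-X_i),\qquad \hat g_2(x)=\frac1{n_k}\sum_{A_i=1}K_{h'}(x-X_i),$$

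and $\hat G(x,\theta)=|\theta_2|\,\hat g_2(\theta_1+\theta_2x)$. For a weight $w\ge0$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(w\,dx)$. The loss and its estimate are

$$L(\theta)=\|g_1-G(\cdot,\theta)\|^2,\qquad \hat L(\theta)=\|\hat g_1-\hat G(\cdot,\theta)\|^2 .$$

The estimator $\hat\theta$ is any measurable minimiser of $\hat L$ over $\Theta$. As in SG, its existence is taken for granted. Tail conditions will be expressed through the envelope

$$w_\eta(x)=\sup\{w(y):|y-x|<\eta(1+|x|)\},\qquad \eta>0 .$$

We scale $K$ so that it vanishes outside $[-1,1]$, which only multiplies the bandwidths by a constant. All proofs are conditional on a label sequence for which $n_0/n\to\alpha_0$ and $n_k/n\to\alpha_k$. Almost every sequence has this property, so the conclusions also hold unconditionally.

Let $U_1,\dots,U_{n_0}$ be the $X_i$ with $A_i=0$, and let $V_1,\dots,V_{n_k}$ be the values $(X_i-\theta_{1,0})/\theta_{2,0}$ with $A_i=1$. Given the labels, all these variables are independent with density $g_1$. We write $\mu_j$ for the law with density $g_j$, and $\nu_j$ for the empirical measure of the corresponding $X_i$ minus $\mu_j$. The letter $C$ denotes constants and $I$ denotes intervals.

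Both proofs use the following inequality. If $\varphi$ is continuous, has total variation $\mathrm{TV}(\varphi)$ and vanishes outside an interval $J$, then

$$\Big|\int\varphi\,d\nu_j\Big|\le \mathrm{TV}(\varphi)\,\sup_{I\subseteq J}|\nu_j(I)|. \tag{2.1}$$

To see this, write $\varphi(v)=\int_J\mathbf 1\{z<v\}\,d\varphi(z)$ for $v\in J$ and apply Fubini's theorem.

## 3 Consistency of the estimate

We make the following assumptions.

- **(A1)** $\theta_0$ is the only zero of $L$ in the closure of $\Theta$ in $\{\theta_2\neq0\}$.
- **(A2)** $g_1$ is uniformly continuous, and $K$ is continuous and of bounded variation.
- **(A3)** $\int g_1w>0$, and $\int g_1w_\eta<\infty$ for some $\eta>0$.
- **(A4)** $h\in B_n=[n^{-1+\delta},n^{-\delta}]$ for some $\delta>0$, and either $h'\in B_n$ or $h'=|\theta_2|h$.

Condition (A1) follows from the separation condition of SG, read on the closure of $\Theta$. Passing to the closure changes nothing if $\Theta$ is closed or $L$ is continuous. By (A2), both densities are bounded and vanish at infinity.

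**THEOREM 1.** *Under (A1)–(A4), $\hat\theta\to\theta_0$ almost surely, uniformly over the bandwidths in (A4).*

**Proof of Theorem 1.** Put $M=\lceil n^{1-\delta/2}\rceil$ and $\varepsilon=n^{-\delta/8}$. Cut the line into $M$ intervals of $\mu_j$-measure $1/M$. By Chernoff's binomial bound, the probability that one of them has $|\nu_j|>\varepsilon/M$ is at most $2M\exp\{-\varepsilon^2m/(3M)\}$, where $m$ is the group size. This is summable in $n$. Almost surely, for large $n$, every interval therefore satisfies

$$|\nu_j(I)|\le\varepsilon\mu_j(I)+4/M .$$

Let $\omega_j$ be the modulus of continuity of $g_j$. By (2.1), for any bandwidth $b>0$,

$$\sup|\hat g_j-g_j|\le C\{\varepsilon+(Mb)^{-1}\}+\omega_j(b).$$

Hence $\hat g_1-g_1\to0$ and $\hat G-G\to0$, uniformly in $x$, in the bandwidths, and in $\theta$ with $|\theta_2|$ bounded. The strong law of large numbers now gives, uniformly in the bandwidths,

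$$\hat L(\hat\theta)\le\hat L(\theta_0)\le\sup|\hat g_1-\hat G(\cdot,\theta_0)|\,\Big\{\frac1{n_0}\sum w_\eta(U_i)+\frac1{n_k}\sum w_\eta(V_i)\Big\}\to0 .$$

Fix an outcome with these properties, for which the empirical measures are also tight. Suppose that $\hat\theta\to\theta^*\in[-\infty,\infty]^2$ along a subsequence, with some choice of bandwidths.

If $\theta^*$ is finite and $\theta_2^*\ne0$, then $\hat G(\cdot,\hat\theta)\to G(\cdot,\theta^*)$ pointwise. Fatou's lemma gives $L(\theta^*)=0$, so $\theta^*=\theta_0$.

In every other case $\hat G(\cdot,\hat\theta)\to0$ almost everywhere along a further subsequence. If $\theta_2^*$ is finite, this holds because $g_2$ is bounded and vanishes at infinity. If $|\theta_2^*|=\infty$, tightness places all but an arbitrarily small part of the mass of $\hat G(\cdot,\hat\theta)$ in an interval of length tending to zero, which gives convergence in Lebesgue measure. Fatou's lemma then yields $\|g_1\|=0$, contrary to (A3). □

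## 4 Asymptotic normality of the estimate

The assumptions for the main theorem are as follows.

- **(B1)** (A1) holds, $\theta_0$ is interior to $\Theta$, and the Hessian $H$ of $L$ at $\theta_0$ is positive definite.
- **(B2)** $g_1$ is uniformly continuous and twice continuously differentiable, and $w$ is continuous.
- **(B3)** $K$ is symmetric and absolutely continuous, and $K'$ has bounded variation on $\mathbb R$.
- **(B4)** $h'=|\theta_2|h$, where $h$ may depend on the data and $P(c^{-1}\le n^{1/5}h\le c)\to1$ for some constant $c$.
- **(B5)** For some $\eta>0$ and some $p>2/3$,
$$\int\big\{(1+|x|)^p g_1+(1+x^2)\,g_1'^2+(1+x^4)\,g_1''^2\big\}\,w_\eta\,dx<\infty .$$

Conditions (B2)–(B4) are implied by the assumptions of SG. They also need (B1), since they set the gradient at $\hat\theta$ equal to zero and use consistency. Condition (B5) is the added tail condition, and we compare it with their assumptions in Section 5.

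Let $\dot G(x)=\nabla_\theta G(x,\theta_0)$ and $\psi=\dot G\,w$. In the notation of SG,

$$\beta_\ell=\int g_1\psi_\ell\,dx,\qquad \beta_{\ell\ell'}=\int g_1\psi_\ell\psi_{\ell'}\,dx,\qquad \ell,\ell'=1,2 .$$

**THEOREM 2.** *Under (B1)–(B5), these integrals are finite and*

$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{D}N(0,H^{-1}\Sigma H^{-1}),\qquad \Sigma_{\ell\ell'}=4\Big(\frac1{\alpha_0}+\frac1{\alpha_k}\Big)(\beta_{\ell\ell'}-\beta_\ell\beta_{\ell'}). \tag{4.1}$$

**Proof of Theorem 2.** Since $K$ is symmetric and $h'=|\theta_2|h$,

$$\hat G(x,\theta)=\frac1{n_k}\sum_{A_i=1}K_h\Big(x-\frac{X_i-\theta_1}{\theta_2}\Big).$$

Replace the second sample by the $V_i$, and $\theta$ by $(0,1)+(\theta-\theta_0)/\theta_{2,0}$. This preserves both losses. It divides $\hat\theta-\theta_0$ by $\theta_{2,0}$ and multiplies $H$ and $\Sigma$ by $\theta_{2,0}^2$. We may thus assume that $\theta_0=(0,1)$ and $g_1=g_2=g$, so that $\dot G=(g',\,g+xg')^T$.

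We may also assume that $p\le1$. After a change on an event of vanishing probability, we may assume that $c^{-1}\le n^{1/5}h\le c$ always. Put

$$r=3cn^{-1/5},\qquad D=\hat g_1-\hat G(\cdot,\theta_0),\qquad S=\langle D,\dot G\rangle .$$

The theorem rests on two lemmas.

**LEMMA 1.** *We have $H=2\int\dot G\dot G^Tw\,dx$. For any random $t=t_n\xrightarrow{P}0$,*

$$\hat L(\theta_0+t)-\hat L(\theta_0)=\tfrac12t^THt-2t^TS+o_P(|t|^2+n^{-1}).$$

**LEMMA 2.** *We have $E|\psi(U_1)|^2<\infty$ and $n^{1/2}S\xrightarrow{D}N(0,\Sigma/4)$.*

If $\int gw=0$, then $g$ and $\dot G$ vanish on the open set $\{w>0\}$, which forces $H=0$. So (A3) holds, and Theorem 1 gives $\hat t=\hat\theta-\theta_0\xrightarrow{P}0$.

Let $\tau=2H^{-1}S$, which is $O_P(n^{-1/2})$ by Lemma 2. With probability tending to one, $\theta_0+\tau\in\Theta$ and hence $\hat L(\theta_0+\hat t)\le\hat L(\theta_0+\tau)$. Apply Lemma 1 to both sides and complete the square:

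$$\tfrac12(\hat t-\tau)^TH(\hat t-\tau)\le o_P(|\hat t|^2+n^{-1})=o_P(|\hat t-\tau|^2+n^{-1}).$$

As $H$ is positive definite, $\hat t=\tau+o_P(n^{-1/2})$. Lemma 2 now gives (4.1). It remains to prove the lemmas.

**Proof of Lemma 1.** Let $\theta=\theta_0+t$ lie in a small fixed neighbourhood of $\theta_0$, and let $n$ be large. The pathwise bounds below hold simultaneously for all such $t$ and all admissible $h$. Write

$$\hat G(\cdot,\theta)-\hat G(\cdot,\theta_0)=t^T\dot G+R_1+R_2,$$

where

$$R_1=K_h*\{G(\cdot,\theta)-g\}-t^T\dot G,\qquad R_2(x)=\int(\varphi_\theta-\varphi_{\theta_0})\,d\nu_2,\qquad \varphi_\theta(v)=K_h\Big(x-\frac{v-\theta_1}{\theta_2}\Big).$$

For $(a,b)$ close to $(0,1)$ we have $w(x)\le w_{\eta/2}(a+bx)$. Therefore

$$\int f(a+bx)\,w(x)\,dx\le2\int f\,w_{\eta/2}\,dx\qquad\text{for all }f\ge0. \tag{4.2}$$

*The smooth remainder.* Consider $G(x-s,\theta)=\theta_2g(z)$, where $z=\theta_1+\theta_2(x-s)$. Near $(\theta_0,0)$, its second partial derivatives in $(\theta,s)$ are bounded by

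$$C\{(1+|z|)|g'(z)|+(1+z^2)|g''(z)|\}.$$

By (4.2) and (B5), they are uniformly bounded in $L^2(w\,dx)$. Minkowski's inequality gives

$$\|\nabla_\theta G(\cdot-s,\theta)-\dot G\|\le C(|t|+|s|).$$

Integrate along the segment from $\theta_0$ to $\theta$, and then against $K_h(s)\,ds$, to obtain

$$\|R_1\|\le C|t|(|t|+h). \tag{4.3}$$

With $s=0$, the same bounds give $\nabla L(\theta)=2\big(\int\dot G\dot G^Tw\big)t+O(|t|^2)$. This proves the formula for $H$.

*The local oscillation.* Let $J_x=[x-r,x+r]$, and define

$$Z(x)=\frac1r\sup_{I\subseteq J_x}\big(|\nu_1(I)|+|\nu_2(I)|\big),\qquad W=\int(1+|x|)^pZ(x)^2w_{\eta/2}(x)\,dx .$$

Neither quantity depends on $h$ or $t$. We claim that

$$W=O_P(n^{-4/5}). \tag{4.4}$$

Take one of the samples, of size $m$ and law $\mu=\mu_1=\mu_2$. Let $N(I)$ count its points in $I$, and put $N=N(J_x)$. If $\mu(J_x)>0$, then for $I\subseteq J_x$,

$$m\,\nu_j(I)=\{N(I)-N\mu(I\mid J_x)\}+\{N-m\mu(J_x)\}\,\mu(I\mid J_x).$$

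The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) states that the empirical distribution function of $N$ independent observations from $F$ satisfies $P(\sup|F_N-F|>u)\le Ce^{-2Nu^2}$, with $C$ universal. Given $N$, the supremum of the first term therefore has second moment at most $CN$. The second term is bounded by a centred binomial variable in absolute value, whose variance is at most $m\mu(J_x)$. It follows that

$$EZ(x)^2\le C\mu(J_x)/(nr^2),$$

which is also true if $\mu(J_x)=0$. For $|x-v|\le r$ we have $w_{\eta/2}(x)\le w_\eta(v)$. By Fubini's theorem,

$$EW\le\frac C{nr}\int(1+|v|)^pg(v)\,w_\eta(v)\,dv=O(n^{-4/5}),$$

and (4.4) follows.

*The random remainder.* By (2.1), $|D|\le CZ$, so $\|D\|=O_P(n^{-2/5})$. Put $y=\theta_1+\theta_2x$ and $\lambda=|t|(1+|x|)/h$. We show that

$$|R_2(x)|\le C\min(1,\lambda)\{Z(x)+Z(y)\}. \tag{4.5}$$

The function $\varphi_\theta$ vanishes outside $[y-2h,y+2h]$ and has variation $\mathrm{TV}(K)/h$. If $\lambda>1$, apply (2.1) to $\varphi_\theta$ and $\varphi_{\theta_0}$ separately.

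If $\lambda\le1$, then $d=(y-x)/h$ satisfies $|d|\le\lambda\le1$, so both functions vanish outside $J_x$. The substitution $v=x-hu$ gives

$$h\,\mathrm{TV}(\varphi_\theta-\varphi_{\theta_0})=\int\Big|\frac1{\theta_2}K'\Big(\frac{u+d}{\theta_2}\Big)-K'(u)\Big|\,du\le|t_2|\,\mathrm{TV}(K)+(|d|+|t_2|)\,\mathrm{TV}(K')\le C\lambda .$$

For the first inequality, write $K'$ as an integral of unit steps at points $z\in[-1,1]$ against $dK'(z)$. The change of argument moves each step by $|t_2z-d|$. Applying (2.1) to $\varphi_\theta-\varphi_{\theta_0}$ completes the proof of (4.5).

Since $\min(1,\lambda)\le\lambda^p$ and $1+|x|\le C(1+|y|)$, relations (4.2), (4.4) and (4.5) give

$$\|R_2\|^2+|\langle D,R_2\rangle|\le C\Big(\frac{|t|}h\Big)^pW=O_P\big(n^{1/5-3p/10}\big)\,\frac{(n^{1/2}|t|)^p}{n}=o_P(|t|^2+n^{-1}).$$

The last step uses $p>2/3$ and $u^p\le1+u^2$. By (4.3) and $\|D\|=O_P(n^{-2/5})$, the quantity $\|R_1\|^2+|\langle D,R_1\rangle|$ is also $o_P(|t|^2+n^{-1})$. The lemma follows on expanding

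$$\hat L(\theta)=\|D-t^T\dot G-R_1-R_2\|^2. \qquad\square$$

**Proof of Lemma 2.** By (B5) and the boundedness of $g$, both $\dot G$ and its derivative $\dot G'$ in $x$ belong to $L^2(w_\eta\,dx)$. The one-dimensional Sobolev inequality gives

$$|\dot G(x)|^2w(x)\le C\,w(x)\int_{x-\eta}^{x+\eta}(|\dot G|^2+|\dot G'|^2)\le C\int(|\dot G|^2+|\dot G'|^2)\,w_\eta<\infty .$$

Thus $|\psi|^2\le Cw$, and $|\psi(x+s)|^2\le Cw_\eta(x)$ for $|s|<\eta$. Since $\int gw_\eta<\infty$, we have $E|\psi(U_1)|^2<\infty$. As $\psi$ is continuous, dominated convergence also gives

$$E|\psi(U_1+s)-\psi(U_1)|^2\to0\qquad\text{as }s\to0. \tag{4.6}$$

Now $S=\int K_h(s)\,T(s)\,ds$, where

$$T(s)=\frac1{n_0}\sum\psi(U_i+s)-\frac1{n_k}\sum\psi(V_i+s).$$

The two samples have the same law, so $ET(s)=0$ for $|s|<\eta$. By (4.6), $E|T(s)-T(0)|^2=o(n^{-1})$ uniformly in $|s|\le r$. Whatever bandwidth is selected, $K_h\le Cr^{-1}\mathbf 1_{[-r,r]}$. Hence

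$$E|S-T(0)|\le\frac Cr\int_{-r}^rE|T(s)-T(0)|\,ds=o(n^{-1/2}).$$

By the central limit theorem, $n^{1/2}T(0)$ is asymptotically centred normal, with covariance $(\alpha_0^{-1}+\alpha_k^{-1})\operatorname{Cov}\psi(U_1)=\Sigma/4$. This proves the lemma and Theorem 2. □

## 5 The need for the corrections

In both examples below $g_1=g_2$, $\theta_0=(0,1)$, $\Theta=[-1,1]\times[1/2,4]$ and $h=n^{-1/5}$. The kernel is any smooth symmetric density of compact support.

**The covariance.** Formula (4.1) of SG has entries $4\{(\alpha_0^{-1}+\alpha_k^{-1})\beta_{\ell\ell'}-2\beta_\ell\beta_{\ell'}\}$. These exceed ours by

$$4(\alpha_0^{-1}+\alpha_k^{-1}-2)\,\beta_\ell\beta_{\ell'} .$$

As $\alpha_0^{-1}+\alpha_k^{-1}\ge4$, the two matrices agree only if $\beta_1=\beta_2=0$. For the standard normal density and $w\equiv1$, the assumptions of both papers hold, and $\beta_2=\int g(g+xg')=\frac12\int g^2>0$. The printed formula is therefore incorrect.

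The discrepancy arises in the proof of Lemma 1.4 of SG. There the term $(n\alpha_0/n_0-1)\beta_\ell$ and its analogue for the second group are dropped, although they are of order $n^{-1/2}$.

**The weight.** Let $g$ be the standard Cauchy density and $w(x)=1+x^2$. Since $g^{(j)}(x)=O(|x|^{-2-j})$, all the integrability conditions of SG hold. The loss is twice continuously differentiable and vanishes only at $\theta_0$. Its Hessian there is positive definite, and $\psi$ is bounded. Nevertheless,

$$\liminf_{n\to\infty}P(\hat\theta_2>2)>0. \tag{5.1}$$

To prove this, put $\kappa=\int K^2$, $Q_1=n_0^{-1}(\sum U_i^2)^{1/2}$ and $Q_2=n_k^{-1}(\sum V_i^2)^{1/2}$. Expand $\|\hat G(\cdot,\theta)\|^2$ as a double sum. The diagonal terms are given by

$$\|K_h(\cdot-v)\|^2=\kappa h^{-1}(1+v^2)+h\int u^2K^2(u)\,du .$$

The other terms are nonnegative, and for fixed $\theta$ their sum has expectation at most $\|K_h*G(\cdot,\theta)\|^2=O(1)$. Thus

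$$\frac h\kappa\|\hat G(\cdot,\theta)\|^2\ge\frac1{n_k^2}\sum\Big(\frac{V_i-\theta_1}{\theta_2}\Big)^2$$

for all $\theta$, with equality up to $o_P(1)$ at each fixed $\theta$. Likewise $(h/\kappa)\|\hat g_1\|^2=Q_1^2+o_P(1)$. The triangle inequality gives

$$\inf_{\theta\in\Theta,\ \theta_2\le2}\{h\hat L(\theta)/\kappa\}^{1/2}\ge\tfrac12Q_2-Q_1-o_P(1),\qquad \{h\hat L(0,4)/\kappa\}^{1/2}\le\tfrac14Q_2+Q_1+o_P(1).$$

Given the labels, $Q_1$ and $Q_2$ are independent, and

$$P(Q_1>2)\le n_0E\min\{1,U_1^2/(2n_0)^2\}\le2/\pi,$$

$$P(Q_2\ge25)\ge P(\max|V_i|\ge25n_k)\to1-e^{-2/(25\pi)} .$$

On the event $\{Q_1\le2,\ Q_2\ge25\}$, the lower bound exceeds the upper bound by more than $1-o_P(1)$. This proves (5.1).

If $h'=h$ instead, the factors $\frac12$ and $\frac14$ become $2^{-1/2}$ and $\frac12$, and the conclusion is the same. So Theorems 1 and 2 of SG both require a further assumption.

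**Scope of (B5).** Given (B2), condition (B5) holds automatically when $w$ or $g_1$ has compact support.

If $w$ is comparable to $(1+|x|)^q$ for some real $q$, then $w_\eta\le Cw$ for small $\eta$. The derivative conditions in (B5) are then among those of SG, and the only addition is $\int(1+|x|)^pg_1w<\infty$. For $w\equiv1$ this moment condition admits every density with a finite mean, as well as the Cauchy density.

The argument of SG needs a higher moment. Their Lemma 1.1 uses the bound $O(n^{-1}h^{-3})$ for the integrated variance of $\partial\hat G/\partial\theta_2$. At a point $x$, this variance multiplied by $nh^3$ tends to a positive multiple of $x^2g_1(x)$. By Fatou's lemma, their bound forces $\int x^2g_1w<\infty$. Their relations (4.15) and (4.20) also use integrals at parameter values near $\theta_0$, that is, with a shifted and dilated weight. The envelope $w_\eta$ is our way of controlling such integrals.

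## 6 Discussion

Condition (B5) is sufficient, and we do not claim that it is necessary. The second example shows that it cannot simply be deleted. It does not settle every case in which (B5) fails, such as a constant weight with no moment of order above $2/3$.

We have let $h'=|\theta_2|h$ vary with $\theta$, as in the assumptions of SG. Theorem 2 also holds for the fixed choice $h'=|\theta_{2,0}|h$. After the reduction to $\theta_0=(0,1)$, take $\varphi_\theta(v)=\theta_2K_h(y-v)$ and replace $G(x-s,\theta)$ by $\theta_2g(\theta_1+\theta_2x-s)$. The bounds (4.3) and (4.5) follow in the same way, and the rest of the proof is unchanged.

There are two consequences for the tests proposed by SG. Wald tests on $\theta_0$ should use the matrix $\Sigma$ in (4.1). Also, under (B1)–(B5) we have $\hat L(\hat\theta)\le\|D\|^2=O_P(n^{-4/5})$. The normalisation $n^{1/2}$ in their Theorem 3, which concerns a test of shape invariance, therefore cannot give a nondegenerate limit. We do not derive the limit law of that statistic here.

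## REFERENCES

Dvoretzky A., Kiefer J. and Wolfowitz J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27**, 642–669.

Einmahl U. and Mason D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

Härdle W. and Marron J.S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* **18**, 63–89.

Marron J.S. and Härdle W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20**, 91–113.

Nadaraya E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10**, 186–190.

Pollard D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1**, 295–313.

Potgieter C.J. and Lombard F. (2012). Nonparametric estimation of location and scale parameters. *Comput. Statist. Data Anal.* **56**, 4327–4337.

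San Cristobal-Gaudy M. and Gijbels I. (undated). A semiparametric mixture model with application in genetics. Manuscript, Institut de Statistique, Université Catholique de Louvain.

Stute W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10**, 86–107.

van der Vaart A.W. (1994). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **21**, 501–504.

Yukich J.E. (1992). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **19**, 271–279.
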